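\documentclass[3p,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathcal E}
\newcommand{\CM}{\mathcal H}
\newcommand{\Dom}{\mathcal O}
\newcommand{\Pos}{\mathcal P}
\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\norm}[1]{\left\|#1\right\|}
\newcommand*{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Brownian noise is the least informative\\ for the drift parameter of the Ornstein--Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

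\begin{abstract}
We determine how the memory of the noise affects inference on the drift parameter of the Langevin equation on a finite time interval.
The fractional Ornstein--Uhlenbeck models started at zero are totally ordered in the sense of Blackwell: the model with Hurst parameter $H$ is at least as informative as the one with $H'$ if and only if $\abs{H-1/2}\ge\abs{H'-1/2}$.
Brownian motion is the unique least informative noise among all nondeterministic Gaussian noises with stationary increments, and independent errors play the same role in first order autoregression.
We also construct a transformation, free of the drift parameter, which turns a fractional Ornstein--Uhlenbeck path into the square of a classical one with the same drift.
It gives one-sided and two-sided tests of the drift sign whose size and power are exactly the same for all $H\in(0,1)$.
\end{abstract}

\end{frontmatter}

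\section{Introduction}

Let $G=\{G_t,t\ge0\}$ be a continuous centered Gaussian process with stationary increments and $G_0=0$.
The main example is the fractional Brownian motion $B^H$, $H\in(0,1)$, for which $\E(B^H_t-B^H_s)^2=\abs{t-s}^{2H}$.
We observe the solution of the Langevin equation
\begin{equation}\label{eq:sde}
X_t=x_0+\theta\int_0^tX_s\,ds+G_t,\quad 0\le t\le T.
\end{equation}
The horizon $T$ is fixed, $x_0$ and the law of $G$ are known, and $\theta\in\R$ is unknown.
The laws $\P_\theta$ of $X$ form a statistical experiment $\Ex(G,x_0)$.
We write $\Ex_H=\Ex(B^H,0)$, so that $\Ex_{1/2}$ is the classical Ornstein--Uhlenbeck model.

Does memory in the noise make it easier or harder to learn $\theta$, and in particular its sign?
The usual asymptotic theory does not decide this.
The likelihood for $G=B^H$ was obtained by Kleptsyna and Le Breton~\cite{KB}, see also~\cite{TV}.
For $\theta<0$ the normalized error of the maximum likelihood estimator (MLE) has the limit $\mathcal N(0,2\abs\theta)$, in which $H$ does not appear~\cite{BCS,BK,Tanaka13}.
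The limit is the same for mixed fractional noise~\cite{CK}, and in stable autoregression it does not depend on the correlations of the errors~\cite{BCK}.
For other estimators we refer to~\cite{HNZ,SV} and to the survey~\cite{ABP}.

Tests of the sign of $\theta$ were studied for $H\ge1/2$ by Moers~\cite{Moers} and Tanaka~\cite{Tanaka13,Tanaka15}.
Their critical values and powers have to be computed numerically for each $H$.
Kukush, Mishura and Ralchenko~\cite{KMR} gave an explicit one-sided test for all $H\in(0,1)$, based on $X_T$ alone.
For $x_0=0$ its power decreases with $H$ (Remark~\ref{rem:KMR}), which might suggest that long memory is harmful.
The only exact comparison between different values of $H$ that we know of is due to Tanaka~\cite{Tanaka15}, who showed that the MLE has the same distribution for $H$ and $1-H$.

We answer the question for all decision problems at once.
Following Blackwell~\cite{Blackwell}, write $\Ex\succeq\Ex'$ if a Markov kernel that does not depend on $\theta$ maps each law of $\Ex$ to the corresponding law of $\Ex'$.
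Every test, estimator or confidence set in $\Ex'$ then has a counterpart in $\Ex$ with the same distribution for every $\theta$.
The experiments are \emph{equivalent} if also $\Ex'\succeq\Ex$.
Our results hold for every horizon, with the whole real line as the parameter set.
\begin{enumerate}[(a)]
\item
$\Ex_H\succeq\Ex_{H'}$ if and only if $\abs{H-1/2}\ge\abs{H'-1/2}$ (Theorem~\ref{th:order}).
For $H'=1/2$ the reduction is carried out by an explicit non-anticipating time change (Theorem~\ref{th:reduction}).
\item
$\Ex(G,x_0)\succeq\Ex_{1/2}$ for every nondeterministic $G$ and every $x_0$.
Equivalence holds only for Brownian noise and $x_0=0$ (Theorem~\ref{th:general}).
\item
A first order autoregression started at zero, with arbitrary nondegenerate stationary Gaussian errors, is at least as informative as the one with independent errors (Theorem~\ref{th:discrete}).
\end{enumerate}
Thus both positive and negative correlations help the statistician who knows them.

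For Gaussian models with the parameter in the mean, Blackwell's order reduces to the order of information matrices~\cite{HT}, and fractional noise can be reduced to Brownian noise by a linear filter, see~\cite{NVV} and, recently,~\cite{Kn}.
In~\eqref{eq:sde} the parameter enters the covariance.
The linear transformations between fractional Brownian motions~\cite{Jost} do not preserve the form of the equation, and our reduction is nonlinear.

Section~\ref{sec:frac} treats fractional noise, and Section~\ref{sec:gen} treats general noise in continuous and discrete time.
Section~\ref{sec:test} contains the consequences for testing the sign.
Three auxiliary lemmas are proved in the Appendix.

\section{Comparison of fractional Ornstein--Uhlenbeck models}\label{sec:frac}

\subsection{Comparison criterion}
All our experiments are dominated and have Polish sample spaces.
We use two standard facts about such experiments~\cite{LeCam,Torgersen}.
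A sufficient statistic generates an equivalent experiment.
Further, $\Ex\succeq\Ex'$ if and only if the minimal Bayes risk in $\Ex$ is at most that in $\Ex'$ in every problem with a finitely supported prior and finitely many decisions.

Call an experiment \emph{quadratic} if
\begin{equation}\label{eq:quad}
\frac{d\P_\theta}{d\P_0}=\exp\left(\theta U-\frac{\theta^2}2V\right),\quad\theta\in\R,
\end{equation}
for some statistics $U$ and $V\ge0$.
On the set $\Dom=\{(m,q):q>m^2\}$ we define its \emph{transform}
\[
\Psi(m,q)=\E_0e^{mU-qV/2}\le1.
\]
Two quadratic experiments are equivalent exactly when the $\P_0$-laws of $(U,V)$ coincide, that is, when the transforms coincide.

Let $\Pos$ be the class of finite functions on $\Dom$ of the form $\int e^{mu-qv/2}\,\nu(du,dv)$, where $\nu$ is a finite positive measure on $\R^2$.
We call $\nu(\R^2)$ the \emph{mass} of the function.
The class $\Pos$ is closed under sums and products.
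It is also closed under integration of a continuous one-parameter family, provided that the integral is finite and the masses are integrable.

\begin{lemma}\label{l:criterion}
Let $\Ex$ and $\Ex'$ be quadratic experiments with transforms $\Psi$ and $\Psi'$. If
\[
\Psi-\Psi'=\frac{m^2-q}2\,F\quad\text{for some }F\in\Pos,
\]
then $\Ex\succeq\Ex'$.
\end{lemma}
\begin{proof}
Let $\mu$ and $\mu'$ be the two $\P_0$-laws of $(U,V)$, let $\nu$ represent $F$, and put $L=\partial_v+\frac12\partial_u^2$.
By assumption,
\begin{equation}\label{eq:dynkin}
\int f\,d\mu-\int f\,d\mu'=\int Lf\,d\nu
\end{equation}
for $f=e^{mu-qv/2}$, $(m,q)\in\Dom$.
By analytic continuation this remains true for complex $(m,q)$ with real part in $\Dom$, and Fourier inversion extends it to $f\in C_c^\infty(\R^2)$.
The three measures are finite, so a cutoff extends~\eqref{eq:dynkin} to all smooth bounded $f$ with bounded derivatives.

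Consider a prior on $\theta_1,\dots,\theta_k$, finitely many decisions $a$, and a loss, which we may take nonnegative.
The minimal Bayes risks are $\int r\,d\mu$ and $\int r\,d\mu'$, where
\[
r=\min_a\sum_iw_{ia}p_i,\qquad p_i=e^{\theta_iu-\theta_i^2v/2},\qquad w_{ia}\ge0.
\]
Since $Lp_i=0$, every smooth concave function $\phi$ satisfies
\[
L\,\phi(p_1,\dots,p_k)=\frac12\sum_{i,j}\partial_{ij}\phi\cdot\theta_ip_i\,\theta_jp_j\le0.
\]
For $C>0$, the bounded function $r\wedge C$ is a concave Lipschitz function of $(p_1,\dots,p_k)$.
By uniform approximation, $L(r\wedge C)\le0$ in the sense of distributions.
Apply~\eqref{eq:dynkin} to mollifications of $r\wedge C$, remove the mollification, and let $C\to\infty$.
This gives $\int r\,d\mu\le\int r\,d\mu'$.
\end{proof}

\begin{remark}
The lemma is suggested by Rost's ordering of stopping distributions~\cite{Rost}.
If the two experiments consist in observing a Wiener process with drift $\theta$ up to a later and an earlier stopping time, then $\nu$ is the space-time occupation measure between these times.
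\end{remark}

\subsection{Ordering with respect to the Hurst parameter}
Let $G=B^H$ and $\kappa=H-1/2$.
Choose $c_H>0$ so that the Molchan martingale $c_H\int_0^ts^{-\kappa}(t-s)^{-\kappa}dB^H_s$ has the form $\int_0^ts^{-\kappa}dW_s$ with a standard Wiener process $W$, see~\cite{NVV}.
Define the statistics
\begin{equation}\label{eq:ab}
a_t=c_H\int_0^ts^{-\kappa}(t-s)^{-\kappa}dX_s,\qquad
b_t=b_0+\int_0^ts^{2\kappa}da_s,\qquad
Q_t=\frac{t^\kappa a_t+t^{-\kappa}b_t}2,
\end{equation}
where $b_0=2x_0c_H(1-2\kappa)\mathrm B(1-\kappa,1-\kappa)$ and $\mathrm B$ is the beta function.
The representation of Kleptsyna and Le Breton~\cite{KB}, which we verify for all $H$ and $x_0$ in Lemma~\ref{l:innov}, states that under $\P_\theta$
\begin{equation}\label{eq:system}
da_t=t^{-\kappa}(\theta Q_t\,dt+dW_t),\qquad db_t=t^{\kappa}(\theta Q_t\,dt+dW_t).
\end{equation}
The transformation $X\mapsto a$ is invertible~\cite{NVV}.
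By Girsanov's theorem and It\^o's formula, \eqref{eq:quad} holds with $(U,V)=(U_T,V_T)$, where
\begin{equation}\label{eq:UV}
U_t=\int_0^tQ_ss^\kappa\,da_s=\frac{a_tb_t-t}2,\qquad V_t=\int_0^tQ_s^2\,ds.
\end{equation}

In the rest of this subsection $x_0=0$.
By self-similarity, the model on $[0,T]$ with drift $\theta$ is a rescaling of the model on $[0,1]$ with drift $\theta T$, so we take $T=1$.
Put
\[
d_n=\frac1{(2n)!}\prod_{j=0}^{n-1}\frac{(2j+1)^2}{(2j+1)^2-4\kappa^2},\qquad
\Delta(q)=\sum_{n\ge0}d_nq^n,\qquad
\mathsf B(q)=\sum_{n\ge0}\frac{d_nq^n}{2n+1+2\kappa}.
\]
The first formula of the next lemma is a series form of the Cameron--Martin formula of~\cite{KB}, see also~\cite{BCS,Tanaka15}.
The second one will supply the positivity required in Lemma~\ref{l:criterion}.

\begin{lemma}\label{l:laplace}
For $(m,q)\in\Dom$ let $\gamma=\sqrt q$ and
\[
D=\cosh\gamma-\frac m\gamma\sinh\gamma+\frac{q-m^2}{2q}\bigl(\Delta(q)-\cosh\gamma\bigr).
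\]
Then $D>0$, and the transform $\Psi_\kappa$ of $\Ex_H$ satisfies
\begin{equation}\label{eq:laplace}
\Psi_\kappa(m,q)=e^{-m/2}D^{-1/2},\qquad
\E_0\left[b_1^2e^{mU-qV/2}\right]=e^{-m/2}\,\mathsf B(q)D^{-3/2}.
\end{equation}
\end{lemma}
\begin{proof}
Set
$\mathsf A_t=e^{-\gamma t}\E_\gamma a_t^2$,
$\mathsf B_t=e^{-\gamma t}\E_\gamma b_t^2$ and
$\Delta_t=e^{-\gamma t}(1+\gamma\E_\gamma a_tb_t)$.
It\^o's formula and~\eqref{eq:system} give
\[
\mathsf A_t'=t^{-2\kappa}\Delta_t,\qquad
\mathsf B_t'=t^{2\kappa}\Delta_t,\qquad
\Delta_t'=\frac q2\left(t^{2\kappa}\mathsf A_t+t^{-2\kappa}\mathsf B_t\right),
\]
with $\mathsf A_0=\mathsf B_0=0$ and $\Delta_0=1$.
Hence $\Delta_t^2-1=q\mathsf A_t\mathsf B_t$.
The coefficients are integrable, so the solution is unique, and substitution shows that $\Delta_t=\sum d_nq^nt^{2n}$.
In particular, $\Delta_1=\Delta(q)$ and $\mathsf B_1=\mathsf B(q)$.

With $\lambda=(m-\gamma)/2$ we have
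\[
e^{mU-qV/2}=e^{-\lambda}e^{\lambda a_1b_1}\frac{d\P_\gamma}{d\P_0}.
\]
If $(a,b)$ is a centered Gaussian pair and $\E e^{\lambda ab}<\infty$, then
\[
\E e^{\lambda ab}=N^{-1/2},\qquad
\E\, b^2e^{\lambda ab}=N^{-3/2}\,\E b^2,\qquad
N=(1-\lambda\E ab)^2-\lambda^2\,\E a^2\,\E b^2>0.
\]
For the pair $(a_1,b_1)$ under $\P_\gamma$, writing $\rho=m/\gamma$, we get
\[
N=\left(\frac{1+\rho}2+\frac{1-\rho}2e^\gamma\Delta(q)\right)^2-\frac{(1-\rho)^2}4e^{2\gamma}\left(\Delta(q)^2-1\right)=e^\gamma D.
\]
Both formulas follow.
\end{proof}

\begin{lemma}\label{l:cm}
For $0\le\kappa<1/2$, the function $\partial_\kappa\Delta(q)/(2q\mathsf B(q))$ belongs to $\Pos$ and has mass $2\kappa(1-2\kappa)^{-2}(1+2\kappa)^{-1}$.
\end{lemma}
\begin{proof}
Logarithmic differentiation of $d_{n+1}$ gives
\[
\frac{\partial_\kappa\Delta(q)}{2q}=\sum_{n\ge0}h_n\frac{d_nq^n}{2n+1+2\kappa},
\]
where
\[
h_n=2\kappa\left(1+\frac{2\kappa}{2n+1-2\kappa}\right)\frac1{n+1}\sum_{j=0}^n\frac1{(2j+1-2\kappa)(2j+1+2\kappa)}.
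\]
The moment sequences of finite positive measures on $[0,1]$ include $1$ and $(2n+c)^{-1}$, $c>0$.
They are closed under sums and products.
They are also closed under Ces\`aro averaging, because $\frac1{n+1}\sum_{j=0}^ny^j$ is the $n$th moment of the uniform law on $[y,1]$.
Hence $h_n=\int_0^1s^n\,\pi(ds)$ for a finite positive measure $\pi$, and
\[
\frac{\partial_\kappa\Delta(q)}{2q\mathsf B(q)}=\int_0^1\frac{\mathsf B(sq)}{\mathsf B(q)}\,\pi(ds).
\]
By the series for a product of two Bessel functions~\cite[\S5.4]{Watson},
\[
2H\,\mathsf B(q)=\sum_{n\ge0}\frac{(1/2)_n\,(q/4)^n}{n!\,(1+H)_n(1-H)_n}
=\Gamma(1+H)\Gamma(1-H)\,I_H\!\left(\tfrac{\sqrt q}2\right)I_{-H}\!\left(\tfrac{\sqrt q}2\right).
\]
Both orders exceed $-1$.
Therefore the zeros of $J_{\pm H}$ are real, and the product expansion~\cite[\S\S15.25, 15.41]{Watson} gives
$2H\,\mathsf B(q)=\prod_k(1+q/\omega_k)$ with $\omega_k>0$ and $\sum\omega_k^{-1}<\infty$.
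Consequently,
\[
\frac{\mathsf B(sq)}{\mathsf B(q)}=\prod_k\left(s+\frac{1-s}{1+q/\omega_k}\right)=\E\exp\Bigl(-q\sum_k\eta_k\Bigr).
\]
Here the $\eta_k$ are independent, and $\eta_k$ is zero with probability $s$ and exponential with mean $\omega_k^{-1}$ otherwise.
So this ratio belongs to $\Pos$ and has mass one.
Its integral with respect to $\pi$ has mass $h_0$, as claimed.
\end{proof}

\begin{theorem}\label{th:order}
Let $T>0$ and $H,H'\in(0,1)$. Then $\Ex_H\succeq\Ex_{H'}$ if and only if
$\abs{H-1/2}\ge\abs{H'-1/2}$.
\end{theorem}
\begin{proof}
The transform depends only on $\kappa^2$, so $\Ex_H$ and $\Ex_{1-H}$ are equivalent. This is Tanaka's symmetry.
It remains to consider $0\le\kappa'<\kappa<1/2$.
Differentiating the first formula in~\eqref{eq:laplace} and using the second one, we obtain
\[
\partial_\kappa\Psi_\kappa(m,q)
=\frac{m^2-q}2\cdot\frac{\partial_\kappa\Delta(q)}{2q\mathsf B(q)}\cdot\E_0\left[b_1^2e^{mU-qV/2}\right].
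\]
The last factor belongs to $\Pos$ and has mass $\E_0b_1^2=(1+2\kappa)^{-1}$.
By Lemma~\ref{l:cm}, the product of the last two factors belongs to $\Pos$ and has mass $2\kappa(1-4\kappa^2)^{-2}$.
Integration from $\kappa'$ to $\kappa$ and Lemma~\ref{l:criterion} give $\Ex_H\succeq\Ex_{H'}$.

The Hellinger affinity of $\P_0$ and $\P_\theta$, $\theta\ne0$, equals $\Psi_\kappa(\theta/2,\theta^2/2)$.
It is strictly decreasing in $\kappa\ge0$, since each $d_n$, $n\ge1$, is strictly increasing.
A Markov kernel cannot decrease the affinity, so $\Ex_{H'}\succeq\Ex_H$ is false.
\end{proof}

\begin{remark}
The Fisher information at $\theta=0$ is
$\E_0V_T=\frac{T^2}4\bigl(1+\frac1{4H(1-H)}\bigr)$.
For $\abs{H-1/2}=0.1$, $0.2$, $0.3$, $0.4$, it exceeds the Brownian value by the factors $1.02$, $1.10$, $1.28$, $1.89$, respectively.
The factors do not depend on $T$, so at the boundary between the two signs the advantage persists as $T\to\infty$.
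\end{remark}

\subsection{Reduction to the classical Ornstein--Uhlenbeck process}
In the model $\Ex_{1/2}$ we have $X_t^2=2U_t+t$ and $dV_t=(2U_t+t)\,dt$.
We impose the last relation on other pairs $(U,V)$ and regard it as an equation for the time variable.

Let $U$ and $V$ be continuous functions on $[0,t_1]$ that vanish at zero, with $V$ nondecreasing.
A \emph{clock} for $(U,V)$ is a continuous nondecreasing function $\tau$ such that
\begin{equation}\label{eq:clock}
\tau_0=0,\qquad 2U_t+\tau_t\ge0,\qquad\int_0^t(2U_s+\tau_s)\,d\tau_s=V_t,\quad 0\le t\le t_1.
\end{equation}

\begin{lemma}\label{l:clock}
Let $\tau$ be a clock, and let $c$ be a continuous function of bounded variation with
\begin{equation}\label{eq:sub}
c_0=0,\qquad(2U_t+c_t)\,dc_t\le dV_t.
\end{equation}
Then $c\le\tau$. In particular, there is at most one clock.
\end{lemma}
\begin{proof}
On the relatively open set $\{c>\tau\}$ we have $2U+c>2U+\tau\ge0$, and therefore
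\[
(2U+c)\,dc\le dV=(2U+\tau)\,d\tau\le(2U+c)\,d\tau.
\]
So $c-\tau$ is nonincreasing on each component of this set.
It vanishes at the left endpoint of the component, hence the set is empty.
\end{proof}

The triples $(U,V,\tau)$ satisfying~\eqref{eq:clock} form a closed set in the uniform topology.
By uniqueness and the Lusin--Souslin theorem, $\tau$ is a Borel function of $(U,V)$, defined on a Borel set.
Uniqueness also shows that $\tau_t$ depends only on the paths up to time $t$.

\begin{lemma}\label{l:copy}
Suppose that in an experiment $\Ex$ we observe continuous processes $U$, $V$ on $[0,t_1]$, starting at zero, such that for each $\theta$ the process $U-\theta V$ is a $\P_\theta$-local martingale with quadratic variation $V$.
Suppose that~\eqref{eq:sub} holds a.\,s.\ for a nonrandom continuous function $c$ of bounded variation with $c_{t_1}=T$.
Then a.\,s.\ the clock exists, $\tau\ge c$, and the formula
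\begin{equation}\label{eq:Z}
Z_{\tau_t}=2U_t+\tau_t
\end{equation}
defines a process $Z$ on $[0,T]$.
Under $\P_\theta$ it has the law of $\tilde X^2$, where $d\tilde X_s=\theta\tilde X_s\,ds+d\tilde W_s$, $\tilde X_0=0$, and $\tilde W$ is a Wiener process.
Consequently, $\Ex\succeq\Ex_{1/2}$.
\end{lemma}
\begin{proof}
Fix $\theta$.
By the Dambis--Dubins--Schwarz theorem, $U_t=\beta(V_t)+\theta V_t$ for a Wiener process $\beta$ on an extension of the probability space.
Put $\tilde U_s=(\tilde X_s^2-s)/2$ and $\tilde V_s=\int_0^s\tilde X_r^2\,dr$.
The process $\tilde V$ increases strictly to infinity, and the same theorem gives $\tilde U_s=\tilde\beta(\tilde V_s)+\theta\tilde V_s$ for a Wiener process $\tilde\beta$.
Since $\beta$ and $\tilde\beta$ have the same law, we can realize $\tilde X$ on a further extension in such a way that $\tilde\beta=\beta$.

Let $\tau_t=\tilde V^{-1}(V_t)$.
Then $U_t=\tilde U_{\tau_t}$, whence
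\[
2U_t+\tau_t=\tilde X_{\tau_t}^2\ge0,\qquad
\int_0^t(2U_s+\tau_s)\,d\tau_s=\tilde V_{\tau_t}=V_t.
\]
Thus $\tau$ is a clock.
By Lemma~\ref{l:clock}, $\tau\ge c$, so $\tau_{t_1}\ge T$ and $Z=\tilde X^2$ on $[0,T]$.
This construction used $\theta$, but the clock is unique.
Hence $Z$ is the same Borel function of $(U,V)$ for all $\theta$.
Finally, the path of $\tilde X^2$ determines $(\tilde U_T,\tilde V_T)$ and is therefore sufficient in $\Ex_{1/2}$.
\end{proof}

\begin{theorem}\label{th:reduction}
Let $G=B^H$, $H\in(0,1)$, and $x_0\in\R$.
The processes~\eqref{eq:UV} have a.\,s.\ a unique clock $\tau$, and $\tau_t\ge t$ for all $t$.
For every $\theta$, the process $Z$ in~\eqref{eq:Z} is distributed as the square of the classical Ornstein--Uhlenbeck process with drift $\theta$ started at zero.
The value $Z_t$ depends only on $X_s$, $s\le t$.
\end{theorem}
\begin{proof}
By~\eqref{eq:system}, $U_t-\theta V_t=\int_0^tQ_s\,dW_s$. Moreover,
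\[
\frac{dV_t}{dt}-(2U_t+t)=Q_t^2-a_tb_t=\frac14\left(t^\kappa a_t-t^{-\kappa}b_t\right)^2\ge0.
\]
So Lemma~\ref{l:copy} applies with $c_t=t$.
The last assertion holds because the clock is non-anticipating and $\tau_t\ge t$.
\end{proof}

\section{General Gaussian noise}\label{sec:gen}

\subsection{Continuous case}
Let $\sigma$ be the spectral measure of $G$.
Thus $\int(1+\lambda^2)^{-1}\sigma(d\lambda)<\infty$, and for $\varphi\in C^1[0,T]$
\[
\E\left(\int_0^T\varphi\,dG\right)^2=\int_\R\abs{\hat\varphi}^2d\sigma,
\qquad\hat\varphi(\lambda)=\int_0^Te^{i\lambda s}\varphi(s)\,ds.
\]
We call $G$ \emph{nondeterministic} if the density $\sigma'$ of the absolutely continuous part of $\sigma$ satisfies
\begin{equation}\label{eq:krein}
\int_\R\frac{\log\sigma'(\lambda)}{1+\lambda^2}\,d\lambda>-\infty.
\end{equation}
This is Krein's condition that the past increments do not determine the future ones, see~\cite{DM}.
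It holds for $B^H$ and is preserved when an independent noise is added.

\begin{theorem}\label{th:general}
Let $G$ be nondeterministic, $x_0\in\R$ and $T>0$. Then $\Ex(G,x_0)\succeq\Ex_{1/2}$.
The two experiments are equivalent if and only if $x_0=0$ and the restriction of $G$ to $[0,T]$ is a constant multiple of a Wiener process.
\end{theorem}
\begin{proof}
Let $\CM$ be the Cameron--Martin space of $G$ on $[0,T]$, and put $Kh(t)=\int_0^th(s)\,ds$, $\ell(t)=t$.
By Lemma~\ref{l:K}, $\ell\in\CM$, the operator $K$ is compact on $\CM$ and has no eigenvalues, and there is $g\in\CM$ such that
\begin{equation}\label{eq:rank2}
(K+K^*)h=\tfrac12\bigl(\ip h\ell g+\ip hg\ell\bigr),\qquad\ip\ell g=T.
\end{equation}
By Lemma~\ref{l:triang}, $\CM$ embeds isometrically into $\mathbb L=L^2([0,1];l_2)$ so that $K$, extended by zero, becomes
\begin{equation}\label{eq:triang}
K_1h(t)=\frac12\left(\mathbf g(t)\int_0^t\boldsymbol\ell\cdot h\,ds+\boldsymbol\ell(t)\int_0^t\mathbf g\cdot h\,ds\right).
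\end{equation}
Here $\boldsymbol\ell$ and $\mathbf g$ are the images of $\ell$ and $g$.
In particular, $K$ is a Hilbert--Schmidt operator.

The process $y=X-x_0$ solves $y-\theta(Ky+x_0\ell)=G$.
We use the theorem on invertible affine Hilbert--Schmidt transformations of a Gaussian measure, see~\cite[Sec.~6.4]{Bogachev} or~\cite[Ch.~3]{UZ}.
It states that the law of $y$ has the density
\[
\abs{\det\nolimits_2(I-\theta K)}\exp\left(\theta\,\delta(u)-\frac{\theta^2}2\norm u^2_\CM\right),\qquad u=KG+x_0\ell,
\]
with respect to the law of $G$, where $\delta$ is the divergence (Skorokhod integral).
The Carleman--Fredholm determinant $\det_2$ equals one, since $K$ has no eigenvalues.
Thus $\Ex(G,x_0)$ is quadratic.

The joint law of $\delta(u)$ and $\norm u^2$ is unchanged by isometries and by extension of $K$ by zero.
We may therefore compute it in $\mathbb L$, with a cylindrical Wiener process $W$.
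There $u$ is the adapted process
\[
u_t=\tfrac12\bigl(a_t\mathbf g(t)+b_t\boldsymbol\ell(t)\bigr),\qquad
a_t=\int_0^t\boldsymbol\ell\cdot dW,\qquad b_t=2x_0+\int_0^t\mathbf g\cdot dW,
\]
and the divergence is the It\^o integral.
Put
\[
U_t=\int_0^tu\cdot dW,\qquad V_t=\int_0^t\abs{u_s}^2ds,\qquad c_t=\int_0^t\boldsymbol\ell\cdot\mathbf g\,ds.
\]
Under the measures with densities $\exp(\theta U_1-\theta^2V_1/2)$, the paths of $(U,V)$ generate an experiment equivalent to $\Ex(G,x_0)$.
By Girsanov's theorem it satisfies the martingale assumption of Lemma~\ref{l:copy}.
Further, $c_1=T$ by~\eqref{eq:rank2}, and $2U_t+c_t=a_tb_t$ by It\^o's formula.
Hence
\[
dV_t-(2U_t+c_t)\,dc_t=\tfrac14\abs{a_t\mathbf g(t)-b_t\boldsymbol\ell(t)}^2dt\ge0,
\]
and Lemma~\ref{l:copy} gives $\Ex(G,x_0)\succeq\Ex_{1/2}$.

Suppose that the experiments are equivalent. Then
\[
\var_0U_1=\tfrac14\bigl(\norm\ell^2\norm g^2+T^2\bigr)+x_0^2\norm\ell^2
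\]
equals the Brownian value $T^2/2$.
By the Cauchy--Schwarz inequality, $x_0=0$ and $g=T\ell/\norm\ell^2$.
Formula~\eqref{eq:triang} now gives $K_1^j\boldsymbol\ell(t)=\boldsymbol\ell(t)c_t^j/j!$, while $K^j\ell(t)=t^{j+1}/(j+1)!$.
It follows that
\[
\norm h_\CM^2=\frac{\norm\ell^2}T\int_0^Th'(s)^2\,ds
\]
for all polynomials $h$ with $h(0)=0$.
The orthogonal complement of these polynomials in $\CM$ is invariant under $K^*$, and $K=-K^*$ on it.
A compact skew-adjoint operator on a nonzero space has a complex eigenvalue, so this complement is trivial.
Thus $\CM$ is the Cameron--Martin space of a multiple of a Wiener process.
The converse follows by rescaling $X$.
\end{proof}

\subsection{Discrete case}
Let $n\ge2$, and consider the autoregression
\[
X_k=\theta X_{k-1}+\xi_k,\quad k=1,\dots,n,\qquad X_0=0,\qquad\theta\in\R.
\]
Here $\xi$ is a centered stationary Gaussian sequence, and the covariance matrix $\Sigma$ of $(\xi_1,\dots,\xi_n)$ is known and nonsingular.
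Denote the experiment by $\mathcal A_\Sigma$.
We will deform its transform into that of $\mathcal A_I$ and apply Lemma~\ref{l:criterion}.

Let $S$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere, and put
\[
D_\Sigma(p,m,q)=\det\bigl(p\Sigma-m(S\Sigma+\Sigma S^\top)+qS\Sigma S^\top\bigr)/\det\Sigma.
\]
For $z_1,\dots,z_{n-1}\in(-1,1)$ write $r_j=p+q-2mz_j$ and $R=r_1\cdots r_{n-1}$.
We call a polynomial $D(p,m,q)$ \emph{admissible with nodes} $z_j$ if $D(1,\theta,\theta^2)=1$ for all $\theta$ and
\begin{equation}\label{eq:arrow}
D=\det M=s_0R-\sum_{j=1}^{n-1}s_j^2\frac R{r_j},\qquad
M=\begin{pmatrix}s_0&s^\top\\ s&\diag(r_1,\dots,r_{n-1})\end{pmatrix},
\end{equation}
where $s_0$ and the entries of $s=(s_1,\dots,s_{n-1})^\top$ are real linear forms in $(p,m,q)$.

\begin{lemma}\label{l:AR}
The experiment $\mathcal A_\Sigma$ is quadratic with transform $D_\Sigma(1,m,q)^{-1/2}$, and $D_\Sigma$ is admissible.
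\end{lemma}
\begin{proof}
Put $Y=\Sigma^{-1/2}(X_1,\dots,X_n)^\top$ and $K=\Sigma^{-1/2}S\Sigma^{1/2}$.
The vector $(I-\theta K)Y$ is standard normal, and $\det(I-\theta K)=1$.
So~\eqref{eq:quad} holds with $U=Y^\top KY$ and $V=\abs{KY}^2$, and
\[
\Psi^{-2}=\det\bigl((I-mK)^\top(I-mK)+(q-m^2)K^\top K\bigr)=\det\bigl(I+(q-m^2)N^\top N\bigr),
\]
where $N=K(I-mK)^{-1}$.
Replacing $N^\top N$ by $NN^\top$ and reversing the last step, we get
\[
\Psi^{-2}=\det\bigl(I-m(K+K^\top)+qKK^\top\bigr)=D_\Sigma(1,m,q).
\]

At the point $(1,\theta,\theta^2)$, the matrix defining $D_\Sigma$ equals $(I-\theta S)\Sigma(I-\theta S)^\top$.
It is positive definite there, and $D_\Sigma(1,\theta,\theta^2)=1$.
By stationarity, $\Sigma$ and $S\Sigma S^\top$ have the same lower right block $\Sigma'$ of order $n-1$.
The corresponding block of our matrix is therefore $(p+q)\Sigma'-2m\Sigma''$ with a symmetric $\Sigma''$.
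A congruence brings this block to the form $\diag(r_j)$, and a rescaling of the first coordinate gives~\eqref{eq:arrow}.
Positive definiteness at $\theta=\pm1$ shows that $\abs{z_j}<1$.
\end{proof}

Let $\mathcal Z=\{z:1>z_1>\dots>z_{n-1}>-1\}$. With $z_0=1$ and $z_n=-1$, define
\[
\Lambda(z)=\sum_{j=0}^n\ \prod_{0\le k\le n,\,k\ne j}\abs{z_j-z_k}^{-1}.
\]

\begin{lemma}\label{l:nodes}
The nodes of an admissible polynomial are distinct.
For each $z\in\mathcal Z$ there is exactly one admissible polynomial $D_z$ with these nodes.
It depends smoothly on $z$, and
\begin{equation}\label{eq:dD}
\frac{\partial D_z}{\partial z_j}=2^{1-n}\,\frac{\partial\Lambda}{\partial z_j}\,(pq-m^2)\,\frac R{r_j}.
\end{equation}
If $\nabla\Lambda(z)=0$, then $D_z=D_I$.
\end{lemma}
\begin{proof}
Use the coordinates $p=m(x+y)$, $q=m(x-y)$, in which $r_j=2m(x-z_j)$ and $pq-m^2=m^2(x^2-y^2-1)$.
Let $\mathsf T$ be the Chebyshev polynomial, $\mathsf T(\cos\omega)=\cos n\omega$.
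Expansion of a tridiagonal determinant gives $D_I=m^n(\mathsf T(x)+y\mathsf T'(x)/n)$.

Let $D$ be admissible.
It is homogeneous of degree $n$, has degree at most two in $y$, and agrees with $D_I$ on the cone $pq=m^2$.
Therefore
\begin{equation}\label{eq:f}
D=D_I+(pq-m^2)\,m^{n-2}f(x)
\end{equation}
for a polynomial $f$ of degree at most $n-2$.
Put $\Delta=\mathsf T+2(x^2-1)f$.
For $x=\cos\omega\in(-1,1)$ and $y=\eta\sin\omega$, formula~\eqref{eq:f} reads
\begin{equation}\label{eq:form}
2m^{-n}D=(1+\eta^2)\Delta(x)+(1-\eta^2)\cos n\omega+2\eta\sin n\omega.
\end{equation}
The right-hand side is a quadratic form in $(1,\eta)$ with eigenvalues $\Delta(x)\pm1$.
It is never the zero form.
For $\varepsilon=\pm1$, it is $\varepsilon$ times the square of a real linear form if and only if $\Delta(x)=\varepsilon$.
On the other hand, at $x=z_j$ formula~\eqref{eq:arrow} gives
\begin{equation}\label{eq:plane}
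D=-s_j^2\,(2m)^{n-2}\prod_{1\le k\le n-1,\,k\ne j}(z_j-z_k).
\end{equation}
So the nodes are distinct, and when they are listed in decreasing order,
\begin{equation}\label{eq:interp}
\Delta(z_j)=(-1)^j,\quad j=0,\dots,n.
\end{equation}
The cases $j=0,n$ follow from $\Delta(\pm1)=\mathsf T(\pm1)$.
These conditions determine $\Delta$, and hence $D$.

Conversely, given $z\in\mathcal Z$, let $\Delta$ be the polynomial of degree at most $n$ satisfying~\eqref{eq:interp}.
Put $f=(\Delta-\mathsf T)/(2(x^2-1))$ and define $D$ by~\eqref{eq:f}.
Then $D(1,\theta,\theta^2)=1$.
By~\eqref{eq:form}, there are real linear forms $s_j$ for which~\eqref{eq:plane} holds on the plane $r_j=0$.
The polynomial $D+\sum s_j^2R/r_j$ vanishes on all these planes, so it equals $s_0R$ for a real linear form $s_0$.
Thus $D$ is admissible.

By Lagrange's formula, $\Delta$ is smooth in $z$ and has leading coefficient $\Lambda(z)$.
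The polynomial $\partial\Delta/\partial z_j$ vanishes at every $z_k$ with $k\ne j$, and therefore
\[
\frac{\partial\Delta}{\partial z_j}(x)=\frac{\partial\Lambda}{\partial z_j}\,(x^2-1)\prod_{1\le k\le n-1,\,k\ne j}(x-z_k).
\]
This gives~\eqref{eq:dD}.
If $\nabla\Lambda(z)=0$, then differentiation of~\eqref{eq:interp} in $z_j$ shows that $\Delta'(z_j)=0$ for $1\le j\le n-1$.
Comparing zeros and leading coefficients, we get $(1-x^2)\Delta'^2=n^2(1-\Delta^2)$.
Together with $\Delta(1)=1$, this forces $\Delta=\mathsf T$, that is, $f=0$.
\end{proof}

\begin{theorem}\label{th:discrete}
For every $n\ge2$ and every positive definite Toeplitz matrix $\Sigma$, we have $\mathcal A_\Sigma\succeq\mathcal A_I$.
The two experiments are equivalent if and only if $\xi_1,\dots,\xi_n$ are independent.
\end{theorem}
\begin{proof}
Set $p=1$ and let $z\in\mathcal Z$.
On the parabola $q=m^2$ the matrix $M$ of $D_z$ is positive definite, because $r_j>0$ and $\det M=1$.
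By convexity it is positive definite on $\Dom$. Hence on $\Dom$
\[
RD_z^{-3/2}=(2\pi)^{-n/2}\int_{\R^n}w_0^2\,e^{-w^\top Mw/2}\,dw,\qquad
\frac1{r_j}=\int_0^\infty e^{-s(1+q-2mz_j)}ds,
\]
where $w_0$ is the first coordinate of $w$.
The exponents are affine in $(m,q)$, so both functions belong to $\Pos$.
Setting $m=q=0$ shows that both have mass one.

Let $z(t)$ solve $\dot z=-\nabla\Lambda(z)$, starting from the nodes of $D_\Sigma$.
The function $\Lambda$ is positive and tends to infinity at the boundary of $\mathcal Z$.
So the solution stays in a compact subset of $\mathcal Z$ for all $t\ge0$, and
\begin{equation}\label{eq:energy}
\int_0^\infty\abs{\nabla\Lambda(z(t))}^2dt\le\Lambda(z(0)).
\end{equation}
Along some sequence $t_k\to\infty$ the solution converges to a critical point of $\Lambda$, and $D_{z(t_k)}\to D_I$ by Lemma~\ref{l:nodes}.
From~\eqref{eq:dD} and monotone convergence we obtain
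\[
D_\Sigma^{-1/2}-D_I^{-1/2}
=\frac{m^2-q}2\int_0^\infty2^{1-n}\sum_{j=1}^{n-1}\left(\frac{\partial\Lambda}{\partial z_j}\right)^2\frac1{r_j}\,RD_z^{-3/2}\bigg|_{z=z(t)}dt.
\]
By~\eqref{eq:energy}, the integral belongs to $\Pos$.
Lemmas~\ref{l:criterion} and~\ref{l:AR} give $\mathcal A_\Sigma\succeq\mathcal A_I$.

The experiments are equivalent exactly when $D_\Sigma=D_I$.
This holds if $\Sigma$ is a multiple of $I$.
Conversely, since $\Sigma+S\Sigma S^\top$ is positive definite, the degree of $D_\Sigma(1+y,0,1-y)$ in $y$ is the rank of $\Sigma-S\Sigma S^\top$.
This matrix has the same first row and column as $\Sigma$, and zeros elsewhere.
Its rank is one, as it is for $\Sigma=I$, only if $\Sigma$ is diagonal.
\end{proof}

\section{Testing the sign of the drift parameter}\label{sec:test}

\subsection{Exact tests for all values of the Hurst parameter}
Let $G=B^H$, let $\alpha\in(0,1)$ be the significance level, and let $\zeta_\alpha$ be the $\alpha$-quantile of the Dickey--Fuller variable~\cite{DF}, that is, of $(W_1^2-1)/(2\int_0^1W_s^2\,ds)$.

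\begin{algorithm}\label{alg}
Given a path of $X$ on $[0,T]$, proceed as follows.
\begin{enumerate}
\item Compute $U$ and $V$ from~\eqref{eq:ab} and~\eqref{eq:UV}.
\item Find the clock from~\eqref{eq:clock} and the process $Z$ from~\eqref{eq:Z}.
\item Compute $\tilde\theta=(Z_T-T)/(2\int_0^TZ_s\,ds)$.
\item Reject $H_0\colon\theta\le0$ if $T\tilde\theta>\zeta_{1-\alpha}$.
Reject $H_0\colon\theta\ge0$ if $T\tilde\theta\le\zeta_\alpha$.
Reject $H_0\colon\theta=0$ if $T\tilde\theta\notin[\zeta_{\alpha/2},\zeta_{1-\alpha/2}]$.
\end{enumerate}
\end{algorithm}

To handle composite hypotheses we need a standard consequence of the unimodality of the likelihood.

\begin{lemma}\label{l:mono}
In a quadratic experiment with $V>0$, the probability $\P_\theta(U/V>c)$ is nondecreasing in $\theta$ for each $c$.
\end{lemma}
\begin{proof}
On the event $\{U/V>c\}$, the density~\eqref{eq:quad} increases in $\theta\le c$.
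On the complement it decreases in $\theta\ge c$.
\end{proof}

\begin{theorem}\label{th:tests}
For all $H\in(0,1)$, $x_0\in\R$ and $T>0$, each test of Algorithm~\ref{alg} has size exactly $\alpha$, and its power function does not depend on $H$ or $x_0$.
The one-sided tests are unbiased, and all three tests are consistent as $T\to\infty$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:reduction}, $\tilde\theta$ has for every $\theta$ the law of the MLE $\tilde U_T/\tilde V_T$ in $\Ex_{1/2}$.
For $\theta=0$, Brownian scaling shows that $T\tilde\theta$ has the Dickey--Fuller law.
Lemma~\ref{l:mono} gives the size and the unbiasedness of the one-sided tests.
Since $\tilde V_T\to\infty$, the law of large numbers for martingales gives $\tilde U_T/\tilde V_T\to\theta$, and consistency follows.
\end{proof}

\subsection{Optimal tests}
For $\theta_1>0$, let $\pi(\Ex)$ be the supremum of the power at $\theta_1$ over all level $\alpha$ tests of $H_0\colon\theta\le0$ in the experiment $\Ex$.
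For the second problem of~\cite{KMR}, which is $H_0\colon\theta\ge\theta_0$ against $H_1\colon\theta\le0$ with a given $\theta_0>0$, let $\varepsilon(\Ex)$ be the infimum of the sum of the two maximal error probabilities.

\begin{theorem}\label{th:opt}
Fix $T$, $\alpha$, $\theta_0$ and $\theta_1$.
\begin{enumerate}[(i)]
\item $\pi(\Ex_H)$ is a nondecreasing function of $\abs{H-1/2}$, and $\varepsilon(\Ex_H)$ is a nonincreasing one.
\item Among all $\Ex(G,x_0)$ with nondeterministic $G$, the experiment $\Ex_{1/2}$ minimizes $\pi$ and maximizes $\varepsilon$.
\item In $\Ex(B^H,x_0)$, the value $\varepsilon$ is attained by the test that accepts $\theta\ge\theta_0$ when $U_T/V_T>\theta_0/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Ex\succeq\Ex'$, then composing a test in $\Ex'$ with the Markov kernel gives a test in $\Ex$ with the same power function.
So $(i)$ and $(ii)$ follow from Theorems~\ref{th:order} and~\ref{th:general}.
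The test in $(iii)$ accepts when $d\P_{\theta_0}/d\P_0>1$, and thus minimizes the sum of the errors at $0$ and $\theta_0$.
By Lemma~\ref{l:mono}, its errors are maximal at these two points.
\end{proof}

\begin{remark}\label{rem:KMR}
For $x_0=0$, the test of~\cite{KMR} rejects $H_0\colon\theta\le0$ when $\abs{X_T}>kT^H$, where $k$ is the standard normal $(1-\alpha/2)$-quantile.
The variance formula of that paper can be written as
\[
T^{-2H}\var_\theta X_T=e^{\theta T}\int_0^1\cosh\left(\theta T\bigl(1-s^{1/(2H)}\bigr)\right)ds.
\]
For $\theta>0$ this expression, and with it the power, is strictly decreasing in $H$.
The test with rejection region $\{Z_T>k^2T\}$ has the power function that corresponds to $H=1/2$.
So for every $H>1/2$ it has the same level as the test of~\cite{KMR} and strictly greater power at all $\theta>0$.

The same formula shows that Theorems~\ref{th:order} and~\ref{th:general} do not extend to arbitrary sampling schemes.
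If only $X_T$ is observed, then the test of~\cite{KMR} is uniformly most powerful, and it is weaker for $H>1/2$ than for $H=1/2$.
\end{remark}

\section{Appendix}

\subsection{Innovation representation of the fractional Ornstein--Uhlenbeck process}

\begin{lemma}\label{l:innov}
The equations~\eqref{eq:system} hold for all $H\in(0,1)$ and $x_0\in\R$.
\end{lemma}
\begin{proof}
Choose $\beta$ with $\max(0,2\kappa)<\beta<H$.
For a $\beta$-H\"older function $y$ with $y_0=0$, define
$\mathcal Iy(t)=\int_0^ts^{-\kappa}(t-s)^{-\kappa}dy_s$
by integration by parts, using $y_s$ on $[0,t/2]$ and $y_s-y_t$ on $[t/2,t]$.
Then $\abs{\mathcal Iy(t)}\le C\norm y_\beta t^{\beta-2\kappa}$.
Consider the identity
\begin{equation}\label{eq:molchan}
\int_0^ts^{-\kappa}(t-s)^{-\kappa}y_s\,ds
=\frac12\int_0^t\left(\mathcal Iy(r)+r^{-2\kappa}\int_0^rs^{2\kappa}\,d\mathcal Iy(s)\right)dr,
\end{equation}
in which the inner integral is again defined by parts.
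By the above bound, both sides are continuous in the norm $\norm y_\beta$.
For $y_s=s^j$, $j\ge1$, we have $\mathcal Iy(r)=j\,\mathrm B(j-\kappa,1-\kappa)r^{j-2\kappa}$, and both sides equal $\mathrm B(j+1-\kappa,1-\kappa)t^{j+1-2\kappa}$.
The path $X-x_0$ is H\"older continuous of some order greater than $\beta$, so it is a limit in $\norm\cdot_\beta$ of polynomials vanishing at zero.
Hence~\eqref{eq:molchan} holds for $y=X-x_0$.

By the choice of $b_0$,
$c_Hx_0\int_0^ts^{-\kappa}(t-s)^{-\kappa}ds=\frac12\int_0^tr^{-2\kappa}b_0\,dr$.
Applying $c_H\mathcal I$ to $X-x_0$ and using~\eqref{eq:sde}, we get
\[
a_t=\frac\theta2\int_0^t\left(a_r+r^{-2\kappa}b_r\right)dr+\int_0^tr^{-\kappa}dW_r,
\]
which is equivalent to~\eqref{eq:system}.
\end{proof}

\subsection{The integration operator on the Cameron--Martin space}
The function-theoretic estimate in the next proof is of a kind that is classical in prediction theory, see~\cite[Ch.~6]{DM}.

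\begin{lemma}\label{l:K}
Assume~\eqref{eq:krein}.
Then $\ell\in\CM$, the operator $K$ is compact on $\CM$ and has no real or complex eigenvalues, and~\eqref{eq:rank2} holds for some $g\in\CM$.
\end{lemma}
\begin{proof}
For $\varphi\in C^1[0,T]$ let $h_\varphi(t)=\E\bigl[G_t\int_0^T\varphi\,dG\bigr]$.
These functions are dense in $\CM$, and
\[
\ip h{h_\varphi}=\int_0^T\varphi\,dh,\qquad\norm{h_\varphi}^2=\int_\R\abs{\hat\varphi}^2d\sigma,
\]
where the first integral is defined by parts.
We first show that
\begin{equation}\label{eq:local}
\sup_{\abs z\le r}\abs{\hat\varphi(z)}\le C_r\norm{h_\varphi},\quad r>0.
\end{equation}
Let $\norm{h_\varphi}\le1$.
On the real line, $\log\abs{\hat\varphi}^2\le w:=\abs{\hat\varphi}^2\sigma'+\log^-\sigma'$.
By~\eqref{eq:krein}, the integral $\int w(\lambda)(1+\lambda^2)^{-1}d\lambda$ is bounded uniformly in $\varphi$.
The function $\hat\varphi(z)$ is bounded in the upper half-plane, and $e^{-iTz}\hat\varphi(z)$ is bounded in the lower one.
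Hence for nonreal $z$
\[
\log\abs{\hat\varphi(z)}^2\le2T\abs{\operatorname{Im}z}+\frac1\pi\int_\R\frac{\abs{\operatorname{Im}z}}{\abs{z-\lambda}^2}\,w(\lambda)\,d\lambda.
\]
The area integral of the Poisson kernel over the disc $\abs z\le r+1$ is at most $C_r'(1+\lambda^2)^{-1}$.
Since $\log\abs{\hat\varphi}$ is subharmonic, averaging over unit discs proves~\eqref{eq:local}.

In particular, the functional $h_\varphi\mapsto\hat\varphi(0)=\int_0^T\varphi\,d\ell$ is bounded, so $\ell\in\CM$.
Next, put $\psi(s)=\int_s^T\varphi$, so that
$\hat\psi(\lambda)=(\hat\varphi(\lambda)-\hat\varphi(0))/(i\lambda)$.
By~\eqref{eq:local} and Montel's theorem, the functions $\hat\psi$ with $\norm{h_\varphi}\le1$ are relatively compact for locally uniform convergence.
Their tails are uniformly small:
\[
\int_{\abs\lambda>r}|\hat\psi|^2d\sigma\le\frac2{r^2}+2C_1^2\int_{\abs\lambda>r}\frac{\sigma(d\lambda)}{\lambda^2}.
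\]
So $h_\varphi\mapsto h_\psi$ extends to a compact operator on $\CM$.
Its adjoint is $K$, because $\int\psi\,dh=\int\varphi\,d(Kh)$.
The equation $Kh=\lambda h$ has no nonzero continuous solution for any $\lambda\in\mathbb C$.

If $\hat\varphi(0)=0$, then $\hat\varphi=i\lambda\hat\psi$, and
$\ip{K^*h_\varphi}{h_\varphi}=\operatorname{Re}\int\hat\psi\,\overline{\hat\varphi}\,d\sigma=0$.
Such $h_\varphi$ are dense in $\ell^\perp$.
Thus the quadratic form of $K+K^*$ vanishes on $\ell^\perp$, which gives the first formula in~\eqref{eq:rank2}.

Finally, since the increments are stationary, the time reversal $Jh(t)=h(T)-h(T-t)$ preserves the law of $G$.
So $J$ is an orthogonal involution of $\CM$.
Direct calculation gives $(K+JKJ)h=h(T)\ell$.
This operator has rank one and trace $\ell(T)=T$.
Adding its adjoint, we obtain $2\tr(K+K^*)=2T$, that is, $\ip\ell g=T$.
\end{proof}

The last lemma is a real version of the triangular model of Liv\v sic and Brodski\u\i, see~\cite{Brodskii}.

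\begin{lemma}\label{l:triang}
Let $K$ be a compact quasinilpotent operator on a real separable Hilbert space $\CM$ that satisfies the first formula in~\eqref{eq:rank2}.
Then there is an isometric embedding of $\CM$ into $\mathbb L$ under which $K$, extended by zero, is the operator~\eqref{eq:triang}.
\end{lemma}
\begin{proof}
A compact quasinilpotent operator on a space of dimension at least two has a nontrivial closed invariant subspace. Hilden's proof~\cite{Michaels} of this fact is valid over $\R$.
Hence in a maximal chain of closed invariant subspaces of $K$, each gap $\mathcal M_+\ominus\mathcal M_-$ is spanned by one unit vector $e$, and $Ke\in\mathcal M_-$.
Replace each such line by a copy of $L^2[0,1]$, identifying $e$ with the constant $1$, and extend $K$ by zero.
The extension maps the inserted space into $\mathcal M_-$, so the gap can be filled with a continuous chain of invariant subspaces.
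We obtain a complete chain without gaps.

Index the projections $P$ onto the orthogonal complements of its members by $t=\sum_{k\ge1}2^{-k}\norm{Pe_k}^2\in[0,1]$, where $(e_k)$ is an orthonormal basis.
Then $t\mapsto\norm{P_th}^2$ is absolutely continuous for every $h$.
A decomposition into cyclic subspaces of the family $(P_t)$ embeds the space into $\mathbb L$, in such a way that $P_t$ becomes multiplication by the indicator of $[0,t]$.
Extend $K$ by zero once more.
We have $P_tK=P_tKP_t$ for all $t$, and the same holds for $K_1$.

The operator $N=K-K_1$ is compact, and $N^*=-N$ by~\eqref{eq:rank2}.
Taking adjoints in $P_tN=P_tNP_t$, we see that $N$ commutes with every $P_t$.
If $N\ne0$, then $N^*N$ has a nonzero finite-dimensional eigenspace, which is invariant under all $P_t$.
The trace of $P_t$ on this eigenspace is continuous in $t$, integer-valued and nonconstant, which is impossible.
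Hence $K=K_1$.
\end{proof}

\end{document}
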